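# Softsign Without the Recursion: A Pathwise Convergence Proof for Regularized Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

`SoftSignum` and `SoftMuon` are momentum methods whose step minimizes a linear model plus a strongly convex regularizer. Feoktistov et al. (2026) give a convergence rate for this family on smooth non-convex problems. Their proof relies on a recursion that couples the expected momentum error to the step lengths. We prove their theorem, for the full step-size range and with no loss in the constants, using neither this recursion nor a Lyapunov function. One triangle inequality, applied to the whole trajectory, shows that the descent of the objective pays for the lag of the moving average. The resulting bound is deterministic, and probability enters only in the last step, through the Pythagorean theorem. The argument also covers other averaging weights and other norms.

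## 1. Introduction

Training a neural network amounts to solving

$$\min_{\theta\in\mathbb R^n} f(\theta)$$

from noisy estimates $g_k$ of the gradient. Many optimizers average these estimates into a momentum buffer $m_k$ and then pass it through a nonlinear map. Feoktistov et al. (2026) generate this map from a strongly convex regularizer $V$. Their main result, Theorem 3.4 of that paper, bounds the average of a stationarity measure built from the conjugate $V^*$.

Their proof and the standard Lyapunov analysis of momentum (Gao et al., 2024) share two complications.

1\) **Coupled Error.** The error $m_k-\nabla f(\theta_k)$ mixes sampling noise with the motion of the iterates. It is controlled by a recursion, with a conditional expectation at each iteration.

2\) **Tuned Constants.** That recursion must be balanced against the descent inequality, through a parameter in Young's inequality or a weight in a Lyapunov function.

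We avoid both by comparing $m_k$ with the moving average $\bar G_k$ of the *exact* gradients. The difference $m_k-\bar G_k$ is a sum of orthogonal terms. The remaining difference $\bar G_k-\nabla f(\theta_k)$ is a pure lag, and we bound it once for the entire run. Delaying a sequence by $j$ steps moves it, in $\ell_2$, by at most $j$ times the norm of its increments, and the mean delay of momentum is $\beta/(1-\beta)$.

The paper makes three contributions.

1\) **Short Proof.** Appendix A proves the theorem from the assumptions. The momentum analysis consists of one triangle inequality and one variance computation.

2\) **Pathwise Guarantee.** The proof passes through an inequality that holds on every run, with no assumption on the noise.

3\) **Other Weights and Norms.** The same steps apply to any averaging weights with finite mean delay, and give a dimension-free step size in any norm (Appendix B).

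## 2. Generalized Framework and Convergence

### 2.1. Generalized Update

Fix a learning rate $\delta>0$, a temperature $\tau>0$, a momentum coefficient $\beta$ and a starting point $\theta_0$. The method is

$$m_k=\beta m_{k-1}+(1-\beta)g_k,\qquad \theta_{k+1}=\theta_k+\delta\arg\min_{d\in\mathcal D}\Big\{\langle m_k,d\rangle+\frac1\tau V(d)\Big\}.\tag{1}$$

The choice $V=\frac12\|\cdot\|^2$ gives momentum `SGD`. An entropic regularizer on $(-1,1)^n$ gives the `SoftSignum` step $-\delta\tanh(\tau m_k)$.

The buffer starts at zero. In the indexing of (1), the algorithm of Feoktistov et al. has $m_{-1}=0$, while the initial error used in their proof corresponds to $m_0=0$. We cover both conventions.

### 2.2. Convergence Analysis

Outside Appendix B, $\|\cdot\|$ is the Euclidean norm.

**Assumption 2.1 (Regularizer).** The set $\mathcal D\subseteq\mathbb R^n$ is convex and contains $0$. The function $V:\mathcal D\to[0,\infty)$ has $V(0)=0$, the minimum in (1) is attained, and for all $x,u\in\mathcal D$ and $t\in[0,1]$,

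$$V\big((1-t)x+tu\big)\le(1-t)V(x)+tV(u)-\tfrac12t(1-t)\|u-x\|^2.\tag{2}$$

Feoktistov et al. state strong convexity through gradients. Their inequality implies (2): apply it at the base point $(1-t)x+tu$ to $x$ and to $u$, and average with weights $1-t$ and $t$.

They impose $V\ge0$ when introducing the update, and this condition is needed. For $V(u)=u^2/2+u$, $f\equiv0$ and $\sigma=0$, the left side of (3) below is positive and the right side is zero.

**Assumption 2.2 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$.

**Assumption 2.3 (Stochastic gradients).** For a filtration $(\mathcal F_k)$, the iterate $\theta_k$ is $\mathcal F_k$-measurable, $g_k$ is $\mathcal F_{k+1}$-measurable, and

$$\mathbb E[g_k\mid\mathcal F_k]=\nabla f(\theta_k),\qquad \mathbb E\big[\|g_k-\nabla f(\theta_k)\|^2\mid\mathcal F_k\big]\le\sigma^2.$$

The measurability of $g_k$ is the usual convention, and the original proof uses it too.

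**Theorem 2.4 (Convergence rate; Feoktistov et al., 2026, Theorem 3.4).** *Suppose that Assumptions 2.1–2.3 hold, $\beta\in(0,1)$, and*

$$\delta\tau\le\frac1{2L}\min\Big\{1,\ \frac{1-\beta}{\beta}\Big\}.$$

*Write $V^*(y)=\sup_{u\in\mathcal D}\{\langle y,u\rangle-V(u)\}$. For every $K\ge1$, the iterates (1) satisfy*

$$\frac1K\sum_{k=0}^{K-1}\frac1{\tau^2}\,\mathbb E\big[V^*(-\tau\nabla f(\theta_k))\big]\le\frac{f(\theta_0)-f^*}{\delta\tau K}+(1-\beta)\sigma^2+\frac{\|\nabla f(\theta_0)\|^2}{K(1-\beta)}.\tag{3}$$

*Proof.* The proof is in Appendix A. It gives (3) with the last two terms divided by $1+\beta$. ∎

### 2.3. Discussion of the Proof

**Meaning of the step size.** The theorem imposes two conditions. The first, $L\delta\tau\le\frac12$, leaves a negative multiple of the squared step length in the descent inequality. The second says that $L\delta\tau$ times the mean delay $\beta/(1-\beta)$ is at most $\frac12$. This is exactly what that negative term needs to cancel the lag.

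**What is removed.** The original argument is the only proof of Theorem 2.4 that we know of. The closest shorter technique is the Lyapunov analysis of Gao et al. (2024), written for a different method and criterion. Adapting it would shorten the original proof but would keep the coupled recursion.

| | Feoktistov et al. | Gao et al. | This paper |
|---|---|---|---|
| One step | Fenchel equality and smoothness of $V^*$ | descent lemma and a lemma linking steps to the criterion | growth around a minimizer |
| Momentum | coupled recursion, unrolled and summed | coupled recursion | triangle inequality and orthogonality |
| Auxiliary constants | Young parameter | Lyapunov weight | none |
| Expectations | at each iteration | at each iteration | once, at the end |

**The closing step of the original proof.** Put $\eta=\delta\tau$. The proof of Theorem B.3 in Feoktistov et al. discards a term on the ground that its coefficient

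$$\frac{2\eta\beta^2L^2}{(1-\beta)^2}-\frac1{2\eta}+\frac L2$$

is non-positive. For $\beta\ge\frac12$ and the largest admissible $\eta$, this coefficient equals $L/2$. The slip comes from rounded constants in their Lemma B.2 and can be repaired there. Our proof confirms the theorem over its whole stated range.

### 2.4. Matrix Extensions

Appendix A does not use coordinates. It therefore applies to matrices with the Frobenius inner product whenever the regularizer satisfies Assumption 2.1 in that norm.

For `SoftMuon`, the regularizer is $\sum_i\big(1-\sqrt{1-\sigma_i(D)^2}\big)$ on the open spectral unit ball, where $\sigma_i(D)$ are the singular values. The binomial series writes it as $\frac12\|D\|_F^2$ plus a positive combination of even powers of Schatten norms. These powers are convex, so (2) holds.

## 3. Related work

**Nonlinear maps of the gradient.** Steps given by the gradient of a convex function of $\nabla f$ appear in dual space preconditioning (Maddison et al., 2021) and, with momentum, in the Lion-$\mathcal K$ family (Chen et al., 2024). Theorem 2.4 and its stationarity measure are due to Feoktistov et al. (2026). Our Lemma A.1 is a case of their Lemma B.1, which we prove directly without differentiating $V^*$.

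**Analyses of momentum.** Tracking the gradient error inside a Lyapunov function is a standard technique (Ghadimi et al., 2020; Gao et al., 2024). The split into noise and lag is also known. Cutkosky and Mehta (2020) use it for normalized `SGD`, where all steps have equal length and the lag is bounded by a constant. Liu et al. (2020) use it for linear momentum `SGD`, and our variance computation is essentially their Lemma 1. They bound the lag separately at each iteration and absorb it into a Lyapunov function with infinitely many coefficients. Romano et al. (2026) study general momentum weights deterministically, for a different criterion in online learning.

The estimate in Lemma A.2 is an instance of Young's convolution inequality. Our contribution is to apply it over the whole horizon and cancel the result against the descent term before taking any expectation.

## 4. Conclusion

The convergence of regularized momentum reduces to a deterministic inequality and the variance of a weighted sum. The mean delay of the weights sets the step size, and the sum of their squares sets the noise level. Like the original theorem, our analysis assumes a fixed temperature and no weight decay.

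## Appendix A. Theoretical Details

Replacing $(V,\mathcal D,\delta,\tau)$ by $\big(\tau^{-2}V(\tau\,\cdot),\ \mathcal D/\tau,\ \delta\tau,\ 1\big)$ preserves the iterates, the assumptions and both sides of (3). We may therefore take $\tau=1$. Write $G_k=\nabla f(\theta_k)$, and let $d_k$ be the minimizer in (1). Then

$$\theta_{k+1}=\theta_k+\delta d_k,\qquad L\delta\le\frac12,\qquad L\delta\,\frac{\beta}{1-\beta}\le\frac12.$$

### A.1. One-Step Bound

**Lemma A.1 (One step).** *For every $k\ge0$,*

$$V^*(-G_k)\le\frac{f(\theta_k)-f(\theta_{k+1})}{\delta}-\frac14\|d_k\|^2+\frac12\|m_k-G_k\|^2.$$

*Proof.* If a function $\varphi$ satisfies (2) and is minimized at $x$, then $\varphi(u)\ge\varphi(x)+\frac12\|u-x\|^2$. To see this, bound the left side of (2) below by $\varphi(x)$, rearrange, divide by $t$ and let $t\to0$.

Apply this first to $\langle m_k,\cdot\rangle+V$, minimized at $d_k$, and then to $V$, minimized at $0$. For every $u\in\mathcal D$,

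$$\begin{aligned}
-\langle G_k,u\rangle-V(u)&\le-\langle G_k,d_k\rangle-V(d_k)+\langle m_k-G_k,\,u-d_k\rangle-\tfrac12\|u-d_k\|^2\\
&\le-\langle G_k,d_k\rangle-\tfrac12\|d_k\|^2+\tfrac12\|m_k-G_k\|^2.
\end{aligned}$$

Smoothness gives $f(\theta_{k+1})\le f(\theta_k)+\delta\langle G_k,d_k\rangle+\frac{L\delta^2}2\|d_k\|^2$. Since $L\delta\le\frac12$,

$$-\langle G_k,d_k\rangle\le\frac{f(\theta_k)-f(\theta_{k+1})}{\delta}+\frac14\|d_k\|^2.$$

Substitute this above and take the supremum over $u$. ∎

### A.2. Lag Bound

Set $G_k=G_0$ and $d_k=0$ for $k<0$. Define the weights, the averaged exact gradient, and a norm on sequences by

$$w_j=(1-\beta)\beta^j,\qquad \bar G_k=\sum_{j\ge0}w_jG_{k-j},\qquad |x|=\Big(\sum_{k=0}^{K-1}\|x_k\|^2\Big)^{1/2}.$$

**Lemma A.2 (Lag).** $\ |G-\bar G|\le\frac12|d|$.

*Proof.* The weights sum to one, so

$$G_k-\bar G_k=\sum_{j\ge0}w_j\sum_{i=1}^{j}\big(G_{k-i+1}-G_{k-i}\big).$$

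We have $\|G_{k-i+1}-G_{k-i}\|\le L\delta\|d_{k-i}\|$. Hence, for each fixed $i\ge1$, the sequence $k\mapsto G_{k-i+1}-G_{k-i}$ has norm at most $L\delta|d|$. By the triangle inequality,

$$|G-\bar G|\le\sum_{j\ge0}jw_j\cdot L\delta|d|=\frac{\beta}{1-\beta}\,L\delta|d|\le\frac12|d|.\qquad∎$$

### A.3. Proof of the Main Theorem

Lemma A.2 gives

$$\tfrac12|m-G|^2\le|m-\bar G|^2+|\bar G-G|^2\le|m-\bar G|^2+\tfrac14|d|^2.$$

Sum Lemma A.1 over $0\le k<K$ and insert this bound. The terms $\frac14|d|^2$ cancel, leaving the pathwise inequality

$$\sum_{k=0}^{K-1}V^*(-G_k)\le\frac{f(\theta_0)-f^*}{\delta}+\sum_{k=0}^{K-1}\|m_k-\bar G_k\|^2.\tag{4}$$

So far, nothing has been assumed about the vectors $m_k$.

For $m_{-1}=0$ the buffer is $m_k=\sum_{j=0}^kw_jg_{k-j}$. Since $\sum_{j>k}w_j=\beta^{k+1}$,

$$m_k-\bar G_k=\sum_{j=0}^{k}w_j\big(g_{k-j}-G_{k-j}\big)-\beta^{k+1}G_0.\tag{5}$$

For $m_0=0$, the sum stops at $j=k-1$ and the last term is $-\beta^kG_0$.

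By Assumption 2.3, the errors $g_i-G_i$ are martingale differences. They are therefore orthogonal in $L^2$ to one another and to the constant $G_0$. Under either convention,

$$\mathbb E\|m_k-\bar G_k\|^2\le\sigma^2\sum_{j\ge0}w_j^2+\beta^{2k}\|G_0\|^2=\frac{1-\beta}{1+\beta}\,\sigma^2+\beta^{2k}\|G_0\|^2.$$

Take expectations in (4), whose left side is non-negative, and divide by $K$:

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\,V^*(-G_k)\le\frac{f(\theta_0)-f^*}{\delta K}+\frac1{1+\beta}\Big((1-\beta)\sigma^2+\frac{\|G_0\|^2}{K(1-\beta)}\Big).$$

This implies (3). ∎

## Appendix B. Extension to General Weights and Norms

This appendix is not needed for Theorem 2.4. Let $\|\cdot\|$ now be any norm, with dual norm satisfying $\|y\|_*\le\rho\|y\|_2$.

**Theorem B.1 (General weights and norms).** *Let Assumption 2.1 hold in $\|\cdot\|$ and Assumption 2.3 in $\|\cdot\|_2$. Suppose that $f^*>-\infty$ and $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$. Let $w_j\ge0$ sum to one, with $\mu=\sum_jjw_j<\infty$, and use $m_k=\sum_{j=0}^kw_jg_{k-j}$ in the step (1). If $2L\delta\tau\max\{1,\mu\}\le1$, then*

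$$\frac1K\sum_{k=0}^{K-1}\frac1{\tau^2}\,\mathbb E\big[V^*(-\tau\nabla f(\theta_k))\big]\le\frac{f(\theta_0)-f^*}{\delta\tau K}+\rho^2\sigma^2\sum_{j\ge0}w_j^2+\frac{\rho^2\mu\,\|\nabla f(\theta_0)\|_2^2}{K}.$$

*Proof.* Rescale to $\tau=1$. Measure steps in $\|\cdot\|$, and gradients and momenta in $\|\cdot\|_*$. The proof of Lemma A.1 is unchanged, because $\langle e,v\rangle-\frac12\|v\|^2\le\frac12\|e\|_*^2$. The proof of Lemma A.2 uses only the Lipschitz bound, the triangle inequality, $\sum_jw_j=1$ and $L\delta\mu\le\frac12$. Thus (4) holds with the terms $\|m_k-\bar G_k\|_*^2\le\rho^2\|m_k-\bar G_k\|_2^2$.

Identity (5) holds with $t_k=\sum_{j>k}w_j$ in place of $\beta^{k+1}$. Orthogonality then gives

$$\mathbb E\|m_k-\bar G_k\|_2^2\le\sigma^2\sum_jw_j^2+t_k^2\|G_0\|_2^2.$$

Finally, $\sum_{k\ge0}t_k^2\le\sum_{k\ge0}t_k=\mu$. ∎

For example, a sliding window of length $N$ has $\mu=(N-1)/2$ and $\sum_jw_j^2=1/N$. For exponential weights, the step-size condition is that of Theorem 2.4 in every norm. Theorem C.4 of Feoktistov et al., whose smoothness and variance hypotheses are formulated differently, has a factor $\rho^2$ in that condition.
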